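# Probabilistic Ratio-Cut Descent Recovers Almost All of Many Equal Planted Clusters from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic ratio-cut (PRCut) loss of Ghriss and Monteleoni replaces the eigendecomposition of spectral clustering with descent on soft assignments. We prove that such descent can succeed from an uninformative start. The graph has $k$ planted classes of equal size. Its similarity matrix is either inverse-polynomially close in spectral norm to a planted-partition matrix, or exactly regular with respect to the classes and has a spectral gap. We run full-batch exponentiated gradient descent on per-vertex logits, with a small Gaussian initialization, small steps and a small floor on the probabilities. With exactly $k$ clusters and no balance penalty, the accuracy tends to $1$ in probability as $k\to\infty$, and polynomially many steps suffice.

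The landscape does not explain this. For label-based similarity, every merging of the classes into at least two groups is a strict local minimum, and hard (Lloyd) updates from the same start stop at accuracy $1-1/e+o(1)$. We show that small steps instead compute a nearly perfect greedy matching between classes and clusters.

## 1 INTRODUCTION

Spectral clustering solves a relaxation of the ratio-cut problem and rounds the solution. Ghriss and Monteleoni (2025) proposed to bypass both steps by giving each vertex a distribution over clusters and descending an upper bound on the expected ratio-cut. In their experiments this beats the spectral relaxation, and it roughly matches a supervised classifier when the similarity comes from labels. They identify cluster collapse as the main obstacle and add a balance penalty against it. Their theory concerns the value of the loss, and leaves open whether descent finds the clusters.

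There is reason to doubt that it does. A random initialization gives each of $k$ classes a favorite among $k$ clusters. If every class moves to its favorite, a $1/e$ fraction of the clusters stays empty and many classes merge. The usual remedies for this coupon-collector effect are a spectral warm start, a balance constraint, or about $k\log k$ clusters.

We prove that, for large $k$ and equal planted classes, small-step exponentiated gradient descent on the PRCut loss needs none of them to reach accuracy $1-o(1)$. The result covers stochastic block models with a strong enough signal and up to $n^{\Omega(1)}$ classes. It also covers bounded-degree regular block models whenever the class eigenvalue exceeds the remaining nontrivial eigenvalues in absolute value.

The reason is a separation of time scales. After a change of variables, each class–cluster pair carries a countdown whose length is set by the initialization. When a countdown expires, the class enters the cluster almost instantly, and the denominator of the ratio then expels all other classes. Most competing countdowns are stopped before they expire, so a class that loses its favorite waits for its next choice.

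## 2 BACKGROUND

Let $W$ be a symmetric similarity matrix on $n$ vertices. We write $\langle f,f'\rangle=\frac1n\sum_i f_if'_i$ for vectors and $\|z\|^2=\frac1n\sum_{i,\ell}z_{i\ell}^2$ for $n\times k$ arrays. Operators carry the spectral norm.

A soft assignment is an $n\times k$ row-stochastic matrix $P$, with columns $P_\ell$ and cluster masses $\bar P_\ell=\langle P_\ell,\mathbf 1\rangle$. Up to a constant factor, the PRCut loss is

$$\mathcal L(W,P)=\sum_{\ell=1}^k\frac{\langle P_\ell,W(\mathbf 1-P_\ell)\rangle}{\bar P_\ell}.$$

On hard assignments it is proportional to the ratio-cut. Its gradient with respect to $P_\ell$, multiplied by $-1/2$, is

$$G_\ell=\frac{W(2P_\ell-\mathbf 1)}{2\bar P_\ell}+\frac{\langle P_\ell,W(\mathbf 1-P_\ell)\rangle}{2\bar P_\ell^2}\,\mathbf 1. \tag{1}$$

The vertices are split into $k$ hidden classes of size $n/k$. Let $\Pi$ average a vector within each class, and let $J$ average it over all vertices. Thus $\Pi$ is the normalized label-based similarity. We consider

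$$W=\Pi+\beta J+E, \tag{2}$$

where $\beta\in\mathbb R$ is a background similarity and $E$ is symmetric. Rescaling $W$ only rescales the step size.

The *accuracy* of $P$ is the fraction of vertices whose most likely cluster equals their class, under the best one-to-one relabeling. Asymptotic notation refers to $k\to\infty$, uniformly in $n$ and the other parameters. "With high probability" means with probability $1-o(1)$.

## 3 RELATED WORK

Ghriss (2026) extends the PRCut bound to normalized cuts and tightens it. That analysis also concerns the loss and its estimation, rather than the outcome of descent.

For local clustering methods with many clusters, recovery guarantees usually assume an informative start. Examples are Lu and Zhou (2016) for Lloyd's algorithm and Liu, Wang and Yue (2026) for variational EM. Sarkar, Wang and Mukherjee (2021) study random starts for two communities. For Gaussian mixtures, Jin et al. (2016) give separated instances on which randomly initialized EM with $k$ components reaches a bad critical point with probability $1-e^{-\Omega(k)}$. Positive results use on the order of $k\log k$ components (Dasgupta and Schulman, 2007; Zhou et al., 2025). Deep clustering often imposes balance explicitly (Asano et al., 2020).

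The closest mechanism appears outside clustering. Ben Arous, Gerbelot and Piccolo (2024) show that gradient dynamics for multi-spiked tensor PCA, under an orthogonality constraint, recovers the spikes in the greedy order of their initial correlations. Ren et al. (2025) use a similar greedy selection for overparameterized two-layer networks. Here there is no orthogonality constraint and no spare cluster. We also borrow the view of small initialization as power iteration (Stöger and Soltanolkotabi, 2021), and the counting of monotone paths in greedy matchings (Nguyen and Onak, 2008).

Spectral methods can also recover the partitions considered here. Our contribution concerns descent itself. We know of no earlier guarantee of vanishing error for an unregularized soft cut objective with exactly $k\to\infty$ clusters and an uninformative start.

## 4 METHOD AND GUARANTEE

Put $\varepsilon=1/k$ and parameterize the assignment by logits $z\in\mathbb R^{n\times k}$:

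$$P(z)=\frac{\operatorname{softmax}(z)+\varepsilon/k}{1+\varepsilon}. \tag{3}$$

The softmax acts on rows. The floor, of order $k^{-2}$, keeps the denominators in (1) away from zero. The following is exponentiated gradient descent (Kivinen and Warmuth, 1997).

> **Algorithm 1.** Input: $W$, $k$, a scale $\alpha$ and a step size $\eta$.
> 1. Draw the entries of $z_0$ independently from $N(0,\alpha^2)$.
> 2. For $j=0,1,\dots$, set $z_{j+1}=z_j+\eta\,G(P(z_j))$.

**Theorem 1 (Recovery from a random start).** *There is an absolute constant $C$ with the following property. Let $W$ have the form (2), with $k$ classes of equal size. Let $0<\alpha\le n^{-C}$ and $0<\eta\le k^{-C}/\log(1/\alpha)$. Assume one of the following:*

* **(A)** *$\|E\|\le k^{-C}/\log(1/\alpha)$.*
* **(B)** *$E\Pi=0$, and for some $\lambda\in(0,1]$ we have $-I\preceq E\preceq(1-\lambda)I$ and $\log(1/\alpha)\ge k^C\lambda^{-1}\log(n/\lambda)$.*

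*Then, with probability $1-o(1)$ as $k\to\infty$, every iterate of Algorithm 1 with $j\ge C\log(1/\alpha)/\eta$ has accuracy $1-o(1)$.*

For comparison, the *hard update* replaces the softmax in (3) by the indicator of $\arg\max_\ell G_{i\ell}$. It is the limit of one step as $\eta\to\infty$. For $W=\Pi$ it is Lloyd's step for kernel $k$-means (Dhillon et al., 2004).

**Proposition 2 (Collapse is stable).** *Let $W=\Pi$, and keep the floor in (3).*

1. *Every assignment of whole classes to clusters that uses at least two clusters is a strict local minimum of the loss, and is fixed by the hard update.*
2. *From the initialization of Theorem 1, hard updates stop at accuracy $1-1/e+o(1)$ with high probability.*

Both results are proved in Appendix D. We now state the lemmas behind the theorem.

### 4.1 Reduction to a $k\times k$ system

An array that is constant on classes is a $k\times k$ matrix $Z$, with rows $c$ indexed by classes and columns $\ell$ by clusters. A *line* is a row or a column. Define

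$$p=\operatorname{softmax}(Z),\qquad s_\ell=\varepsilon+\sum_cp_{c\ell},\qquad r_{c\ell}=\frac{kp_{c\ell}}{s_\ell},$$

$$Q_\ell=\frac1{2k}\sum_cr_{c\ell}^2-\frac{\varepsilon^2}{2s_\ell^2}=\frac12-\frac\varepsilon{s_\ell}+\frac12\operatorname{Var}_c(r_{c\ell})\ \ge-\frac12. \tag{4}$$

Substituting $W=\Pi$ in (1) gives $G_{c\ell}=r_{c\ell}-Q_\ell$.

Write $\Pi z_0=\alpha\sqrt{k/n}\,\xi$. The $k\times k$ matrix $\xi$ has independent standard Gaussian entries.

**Lemma 4.1 (Reduction).** *There is an absolute constant $A_0\ge1$ such that, with $U_0=k^{A_0}$, the following holds with high probability under the assumptions of Theorem 1. For some $j_1=O(\log(1/\alpha)/\eta)$ there is a path $Z(t)$, $0\le t\le k$, satisfying*

$$Z_{c\ell}(0)=\frac{\xi_{c\ell}+O(k^{-1/3})}{U_0},\qquad \dot Z_{c\ell}=r_{c\ell}-Q_\ell+\rho_{c\ell},\qquad|\rho_{c\ell}|\le\frac{k^{-10}}{U_0}. \tag{5}$$

*Moreover, $\|P(z_j)-P(Z(t))\|\le k^{-10}$ for $j=j_1+\lfloor t/\eta\rfloor$.*

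The proof is in Appendix A.

### 4.2 Countdowns

Define

$$\sigma_{c\ell}=U_0\exp\Big(-Z_{c\ell}(0)-\int_0^t(r_{c\ell}+\rho_{c\ell})\Big),\qquad v_\ell=\exp\Big(-\int_0^tQ_\ell\Big).$$

Then $e^{Z_{c\ell}}=U_0v_\ell/\sigma_{c\ell}$. With

$$a_c=\frac1{\sum_\ell v_\ell/\sigma_{c\ell}},\qquad b_\ell=\frac{kv_\ell}{s_\ell}=\frac{k(1-\varepsilon/s_\ell)}{\sum_ca_c/\sigma_{c\ell}}, \tag{6}$$

and using $\sigma_{c\ell}\le2U_0$, we obtain

$$p_{c\ell}=\frac{a_cv_\ell}{\sigma_{c\ell}},\qquad r_{c\ell}=\frac{a_cb_\ell}{\sigma_{c\ell}},\qquad\dot\sigma_{c\ell}=-a_cb_\ell+O(k^{-10}). \tag{7}$$

Integrating from the initial condition in (5) gives

$$\sigma_{c\ell}(t)=U_0-\xi_{c\ell}-\int_0^ta_cb_\ell+O(k^{-1/3}). \tag{8}$$

**Interpretation.** The variable $\sigma_{c\ell}$ is a countdown, and $p_{c\ell}$ becomes large when it nearly expires. Its speed is a row factor times a column factor. While these factors agree, the countdowns expire in decreasing order of $\xi_{c\ell}$. An expiry drives both $a_c$ and $b_\ell$ nearly to zero, which stops every competing countdown. This is the greedy matching algorithm.

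### 4.3 Synchronization and matching

Put $L=\sqrt{2\log k}$ and $\omega=\log L$. Define $U_*$ by $k\Pr(\xi_{11}>U_*)=1$, and let $U_1=U_*+13\omega/L$. Most classes will be matched through entries within $O(1/L)$ of $U_*$, so we must track countdowns to precision $o(1/L)$.

Call a line *early* if it has an entry above $U_1-\omega/L$. The *early block* consists of the entries whose row and column are both early.

**Lemma 4.2 (Synchronization).** *With high probability, at most $kL^{-11}$ lines are early, and the following holds at some time $t_1=O(\log k)$. After a time-independent rescaling of $\sigma,a,b,v$ that preserves (6) and (7):*

1. *$\sigma_{c\ell}=U_1-\xi_{c\ell}+O(L^{-3/2})$ if neither line is early.*
2. *Outside the early block, $U_1-\max(\xi_{c\ell},0)-K_0/L\le\sigma_{c\ell}\le U_1+2|\xi_{c\ell}|+1$, where $K_0$ is an absolute constant.*
3. *$v_\ell=O(1)$ for every column, and $v_\ell=1+o(1)$ if the column is not early.*

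**Lemma 4.3 (Greedy matching).** *Fix $\zeta\in(0,1)$. With high probability, at some time $t_2=O(\log k)$ there are at least $(1-2\zeta)k$ entries, no two in a common line, with $p_{c\ell}=1-o(1)$ and $s_\ell=1+o(1)$.*

These lemmas are proved in Appendices B and C. Once the matching has formed, the loss is nearly optimal. Descent cannot increase the loss, which keeps the accuracy high at all later steps.

### 4.4 Similarity measures covered

**Stochastic block models.** Let edges appear independently, with probability $p_{\rm in}$ inside classes and $p_{\rm out}<p_{\rm in}$ between them. With high probability, the adjacency matrix is within $O(\sqrt{np_{\rm in}+\log n})$ of its expectation in spectral norm (Lei and Rinaldo, 2015). Divide it by $(p_{\rm in}-p_{\rm out})n/k$ and take $\alpha=n^{-C}$. Condition (A) then holds for large $k$ if

$$(p_{\rm in}-p_{\rm out})\,n\ge k^{C+2}\sqrt{np_{\rm in}+\log n}\,\log n.$$

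For constant edge probabilities, this allows $k=n^{\Omega(1)}$.

**Regular block models.** Suppose every vertex has $d_{\rm in}$ neighbors in its own class and $d_{\rm out}$ in each other class. Divide the adjacency matrix by $\theta=d_{\rm in}-d_{\rm out}>0$. If its spectrum on $\ker\Pi$ lay in $[-\theta,\theta)$, then (B) holds for small enough $\alpha$. This includes every disjoint union of $k$ connected regular graphs of equal size and degree.

It also includes random lifts of the corresponding multigraph on $k$ vertices, with $d_{\rm in}$ even and degree $d=d_{\rm in}+(k-1)d_{\rm out}$. As the lift grows, its new eigenvalues have absolute value at most $2\sqrt{d-1}+o(1)$ in probability (Bordenave and Collins, 2019). So $\theta>2\sqrt{d-1}$ suffices for large lifts.

### 4.5 Computational and memory footprint

If $W$ has $m$ nonzero entries, one step takes $O(k(m+n))$ arithmetic operations and $O(nk)$ working memory. With the largest permitted $\alpha$ and $\eta$, the number of steps is $O(k^C\log^2n)$ under (A). Under (B) it is polynomial in $k$, $\log n$ and $1/\lambda$. We have not optimized $C$ or the rate in the $o(1)$ terms.

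## 5 Conclusion and future work

For many equal planted classes, and under the conditions of Theorem 1, the ratio in the PRCut loss is enough to prevent almost all collapse. It does so through the dynamics, although collapsed assignments remain strict local minima.

The theorem does not give exact recovery, and says nothing about small $k$. It also does not cover unequal classes, minibatch noise, or ordinary gradient steps on the weights of a shared network. It would be interesting to know how many extra clusters are needed to remove the last $o(k)$ errors.

## A Proof of the reduction

### A.1 Gaussian facts

The Gaussian tail estimate gives $U_*=L-O(\omega/L)$ and

$$k\Pr(\xi_{11}>U_*+x/L)=(1+o(1))e^{-x}\qquad\text{for }|x|\le13\omega. \tag{9}$$

We assume the following events, which hold with high probability.

* All entries satisfy $|\xi_{c\ell}|\le1.5L$.
* In every line, the averages of $\xi$, $\xi^2$ and $\xi^4$ are $O(k^{-1/3})$, $1+O(k^{-1/3})$ and $O(1)$.
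* In every line, at most $k^{0.9}$ entries exceed $L/3$.
* At most $kL^{-11}$ lines are early.
* $\|\xi\|\le2\sqrt k$ and $\|z_0\|\le2\alpha\sqrt k$.

The first is a union bound. The next two follow from Hoeffding's inequality, applied to truncated entries and to indicators. The fourth follows from (9) and Markov's inequality, and the last from the law of large numbers.

### A.2 Proof of Lemma 4.1

Here $K$ denotes a quantity $k^{O(1)}$ whose exponent does not depend on $C$ or $A_0$. A quantity is *negligible* if it is below any prescribed inverse power of $k$ once $C$ is large enough.

Let $F_W(z)$ be $G(P(z))$ with its row means removed. Using $F_W$ in the algorithm does not change the assignments. It is linear in $W$, with $F_J=0$ and $F_W(0)=0$, so we may take $\beta=0$.

Softmax has bounded first and second derivatives, and $\bar P_\ell\ge1/(2k^2)$. Hence $F_W$ is bounded by $K\|W\|$, is $K\|W\|$-Lipschitz, and satisfies

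$$\|F_W(z)-DF_W(0)z\|\le K\sqrt n\,\|W\|\|z\|^2. \tag{10}$$

The array $F_\Pi(z)$ is constant on classes and depends only on the class averages of $P(z)$. Its Taylor remainder therefore needs no factor $\sqrt n$:

$$\|F_\Pi(z)-\kappa\,\mathcal Cz\|\le K\|z\|^2. \tag{11}$$

Here $\kappa=1/(1+\varepsilon)$, and $\mathcal Cz=(\Pi-J)z(I-\mathbf 1\mathbf 1^\top/k)$ is an orthogonal projection of rank at most $k^2$.

Put $z^\perp=(I-\Pi)z$, $\alpha_0=\alpha\sqrt{k/n}$ and $m_j=(1+\kappa\eta)^j$. Let $j_1$ be the first index with $\alpha_0m_j\ge1/U_0$. Then $j_1\eta=O(\log(1/\alpha))$. We claim that

$$\Big\|\frac{\Pi z_{j_1}}{\alpha_0m_{j_1}}-\mathcal C\xi\Big\|\le\frac K{U_0}+\text{negligible}, \tag{12}$$

and that $\|z_j^\perp\|$ and $\|F_E(z_j)\|$ are negligible for $j\le j_1+1+k/\eta$.

**Case (A).** Each step changes $z^\perp$ by at most $\eta\|F_E\|\le\eta K\|E\|$. This proves the second claim.

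For (12), let $N=DF_E(0)$ and $M=\kappa\mathcal C+N$, so that $\|N\|\le K\|E\|$. We have

$$(I+\eta M)^j=(I+\eta N)^j+\kappa\eta\sum_{i<j}(I+\eta M)^{j-1-i}\,\mathcal C\,(I+\eta N)^i.$$

The $i$th summand differs from $m_{j-1-i}\,\mathcal C$ by an operator of rank at most $2k^2$ and norm at most $2m_{j-1-i}\,j\eta\|N\|$. Thus, in Frobenius norm,

$$\big\|m_j^{-1}(I+\eta M)^j-\mathcal C\big\|_F=O\big(\sqrt{nk}/m_j+kj\eta\|N\|\big).$$

This is negligible at the first index $j_0$ with $m_{j_0}\ge\alpha^{-1/3}$, and $j_0<j_1$. Any fixed operator $B$ satisfies $\mathbb E\|Bz_0\|^2=\alpha^2\|B\|_F^2/n$. So, with high probability, the linearized iterate at step $j_0$ is $\alpha_0m_{j_0}(\mathcal C\xi+\text{negligible})$.

By (10) and induction, the true iterate differs from the linearized one by at most $K\sqrt n\,\alpha^2m_j^2$ for $j\le j_0$. At step $j_0$, this is at most $Kn\alpha^{2/3}$ relative to $\alpha_0m_{j_0}$, which is also negligible.

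For $j\ge j_0$, use (11) and $\|F_E(z)\|\le K\|E\|\|z\|$. While $\|z_j\|\le3\sqrt k\,\alpha_0m_j$, one step increases $\|z_j/(\alpha_0m_j)-\mathcal C\xi\|$ by at most $K\eta(\alpha_0m_j+\|E\|)$. The sum up to $j_1$ is $K/U_0$ plus a negligible term. This maintains the norm bound and proves (12).

**Case (B).** Now $E\mathbf 1=0$, so the contribution of $E$ to $G_\ell$ is

$$EP_\ell/\bar P_\ell-\langle P_\ell,EP_\ell\rangle\mathbf 1/(2\bar P_\ell^2).$$

Since $EP(z)=E(P(z)-P(\Pi z))$ and $\Pi E=0$, we get

$$\|F_E(z)\|\le K\|z^\perp\|,\qquad\|\Pi F_E(z)\|\le K\|z^\perp\|^2.$$

The linear part of $F_E$ is $\kappa Ez^\perp(I-\mathbf 1\mathbf 1^\top/k)$. Expanding $P(z)-P(\Pi z)$ therefore gives

$$\|z_{j+1}^\perp\|\le\Big(1+\kappa\eta(1-\lambda)+K\eta\big(\|\Pi z_j\|+\sqrt n\|z_j^\perp\|\big)\Big)\|z_j^\perp\|,$$

$$\Pi z_{j+1}=(I+\kappa\eta\,\mathcal C)\Pi z_j+O(K\eta\|z_j\|^2).$$

We prove by induction that, for $j\le j_1$,

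$$\|\Pi z_j\|\le3\sqrt k\,\alpha_0m_j,\qquad\|z_j^\perp\|\le8\alpha\sqrt k\,m_j^{1-\lambda}.$$

Since $m_j\le\sqrt n/\alpha$, the second bound gives $\|z_j^\perp\|\le8n\alpha^\lambda$. By the assumption on $\alpha$, both $\|z_j^\perp\|$ and $\eta\sum_{i\le j}\|z_i^\perp\|$ are then at most $n^{-2}e^{-k^C}$.

Consequently, the nonlinear terms in the first recursion contribute a total factor $1+o(1)$. Also $(1+\kappa\eta(1-\lambda))^j\le(1+o(1))m_j^{1-\lambda}$, because $j\eta^2=o(1)$. In the second recursion, the errors divided by $\alpha_0m_j$ sum to at most

$$K\eta\sum_j\big(\alpha_0m_j+\sqrt n\|z_j^\perp\|\big)\le K/U_0+\text{negligible}.$$

This closes the induction. The linear solution is $\alpha_0(m_j\mathcal C\xi+(I-\mathcal C)\xi)$, so (12) follows. During the next $1+k/\eta$ steps, $\|z^\perp\|$ grows by at most a factor $e^{Kk}$ and remains negligible. So does $\|F_E\|$.

**Conclusion.** Choose $A_0$ so that $K/U_0\le k^{-2}$, and then choose $C$. The entries of $\mathcal C\xi-\xi$ are $O(k^{-1/3})$, so (12) gives the initial condition in (5).

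Interpolate $\Pi z_j$ linearly in $t=(j-j_1)\eta$. The resulting path $Z$ has derivative $F_\Pi(Z)$ up to an error $K(\eta+\|z_j^\perp\|)+\|F_E(z_j)\|$, which is negligible. Restoring the row means gives the differential equation in (5). The last assertion follows because $P$ is Lipschitz. ∎

## B Proof of synchronization

We prove Lemma 4.2. Fix a row $c_0$ and a column $\ell_0$ that are not early. Define the clocks

$$X_c=U_0-\int_0^ta_cb_{\ell_0},\qquad Y_\ell=U_0-\int_0^ta_{c_0}b_\ell,\qquad U=X_{c_0}=Y_{\ell_0}.$$

We follow the system until $U=U_1$. A line is *quiet* if all its entries of $\xi$ are at most $U-\omega/L$. A quiet line was quiet at all earlier times. All lines are quiet while $U\ge2L$, and only early lines cease to be quiet.

Put

$$g=U^{-7/4}+k^{-1/3},\qquad h=U^{-3/2}+k^{-1/4}.$$

Both are decreasing functions of $U$. They satisfy $g=o(h)$, $h^2=O(g)$ and $h/U=O(g)$. We use a continuity argument with the following hypotheses.

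* **(H1)** For quiet lines, $a_c/a_{c_0}$, $X_c/U$, $b_\ell/b_{\ell_0}$ and $Y_\ell/U$ are within $h/U$ of $1$. Also $|v_\ell/v_{\ell_0}-1|\le\min(g,1/U)$.
* **(H2)** For all lines, $X_c,Y_\ell\ge U-\omega/(4L)$ and $v_\ell\le Lv_{\ell_0}$.

We show that they imply strictly better bounds. Steps 1–3 use the hypotheses on $a$ and $b$ only inside integrals over earlier times. They therefore also verify those hypotheses at $t=0$, where the others are immediate.

**Step 1: the countdowns.** Write

$$a_cb_\ell=a_cb_{\ell_0}+a_{c_0}b_\ell-a_{c_0}b_{\ell_0}+(a_c-a_{c_0})(b_\ell-b_{\ell_0}).$$

If both lines are quiet, the integral of the last term is at most $h^2/U$ in absolute value. By (8),

$$\sigma_{c\ell}+\xi_{c\ell}=X_c+Y_\ell-U+O(g)=X_cY_\ell/U+O(g). \tag{13}$$

If we know only that row $c$ is quiet, then

$$|\sigma_{c\ell}+\xi_{c\ell}-Y_\ell|\le\int(h/U)\,|dY_\ell|+O(k^{-1/3}).$$

While $U\ge2L$ we have $|dY_\ell|\le2|dU|$, so that part of the integral is $O(L^{-3/2})$. Afterwards $0<Y_\ell\le3L$ and $h/U=O(L^{-5/2})$, which gives the same bound. Rows and columns are symmetric here, so

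$$\sigma_{c\ell}+\xi_{c\ell}=\begin{cases}Y_\ell+O(L^{-3/2})&\text{if $c$ is quiet},\\ X_c+O(L^{-3/2})&\text{if $\ell$ is quiet}.\end{cases} \tag{14}$$

By (H2), every entry of a quiet line satisfies $\sigma\ge U-\xi-\omega/(2L)\ge1/L$. Call an entry *exceptional* if $U<2L$ and $\xi>L/3$. All other entries of a quiet line satisfy $\sigma\ge U/5$.

**Step 2: the row factors.** Let $c$ be quiet. In $\sum_\ell v_\ell/\sigma_{c\ell}$, the exceptional entries and the non-quiet columns contribute at most

$$v_{\ell_0}\big(k^{0.9}L^2+5kL^{-10}/U\big)=O(kv_{\ell_0}U^{-9}),$$

since they exist only when $U<2L$. Omitting them changes the line averages of $1,\xi,\xi^2$ by $O(U^{-9})$.

For the remaining entries, put $V=\sigma+\xi$ and expand

$$\frac1\sigma=\frac1V+\frac\xi{V^2}+\frac{\xi^2}{V^3}+O\Big(\frac{|\xi|^3}{U^4}\Big).$$

Use (13) in the first term. In the others, use $V=U(1+O(g))$, $v_\ell=v_{\ell_0}(1+O(g))$ and the moment bounds of A.1. This gives

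$$\frac1{a_c}=\frac U{X_c}\,S\,\big(1+U^{-2}+O(g/U)\big),\qquad S=\sum_{\ell\text{ quiet}}\frac{v_\ell}{Y_\ell}=\frac{kv_{\ell_0}}U(1+O(g)). \tag{15}$$

Now let $c$ be non-quiet, so that $U<2L$ and $U-1\le X_c\le3L$. Keep only the quiet columns. Apply (14) and the tangent bound $1/\sigma\ge2/X_c-\sigma/X_c^2$ to get

$$1/a_c\ge(U/X_c)\,S\,\big(1-O(L^{-5/2})\big).$$

Comparing with row $c_0$, we obtain

$$\frac{a_c/X_c}{a_{c_0}/U}\ \begin{cases}=1+O(g/U)&\text{if $c$ is quiet},\\ \le1+O(U^{-2})&\text{otherwise}.\end{cases} \tag{16}$$

In particular, $a_c\le4a_{c_0}$ for every row.

**Step 3: the column factors.** The weights $a_c$ now satisfy the bounds that Step 2 used for $v_\ell$. The same estimates therefore apply to $\sum_ca_c/\sigma_{c\ell}$.

For quiet columns, it follows that $s_\ell=\varepsilon+v_\ell\sum_ca_c/\sigma_{c\ell}$ equals $1+o(1)$ and varies between columns by $O(1/U)$. So the factor $1-\varepsilon/s_\ell$ in (6) varies by $O(\varepsilon/U)=O(g/U)$. For other columns this factor is at most $1$. Hence (16) also holds with $b_\ell,Y_\ell,\ell_0$ in place of $a_c,X_c,c_0$. Moreover,

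$$-\dot U=a_{c_0}b_{\ell_0}=(1+o(1))U. \tag{17}$$

Thus the whole phase lasts $O(\log k)$, and its part with $U<2L$ lasts $O(1)$.

**Step 4: improving the hypotheses.** We have

$$\frac d{dt}\log\frac{X_c}U=b_{\ell_0}\Big(\frac{a_{c_0}}U-\frac{a_c}{X_c}\Big).$$

Integrating with (16) and (17) gives $X_c/U=1+O(g/U)$ for quiet rows, and $X_c/U\ge1-O(L^{-2})$ for the other rows. Then (16) gives $a_c/a_{c_0}=1+O(g/U)$ for quiet rows. The same holds for columns. These bounds improve the hypotheses on $a,b,X,Y$, because $g=o(h)$ and $\omega\to\infty$.

In a quiet column, the non-exceptional entries in quiet rows satisfy

$$r_{c\ell}=a_{c_0}b_{\ell_0}/U+O\big((1+|\xi_{c\ell}|)/U\big).$$

The other non-exceptional entries are $O(1)$, and the exceptional ones are $O(L^2)$. Thus $\operatorname{Var}_c(r_{c\ell})=O(U^{-2})$. By (4), $Q_\ell-Q_{\ell_0}=O(U^{-2}+\varepsilon/U)$. Integration gives

$$|v_\ell/v_{\ell_0}-1|=O(U^{-2}+\varepsilon/U)=o(\min(g,1/U)).$$

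Finally, $Q_{\ell_0}\le1$ and $Q_\ell\ge-1/2$. A column is non-quiet for only $O(1)$ time, so $v_\ell=O(v_{\ell_0})$ for all columns. The hypotheses therefore persist until the time $t_1$ at which $U=U_1$.

**Step 5: rescaling.** At time $t_1$, let $x_c=X_c/U_1$, $y_\ell=Y_\ell/U_1$ and $v^*=v_{\ell_0}$. The numbers $x_c,y_\ell$ lie in $[1-O(L^{-2}),4]$, and equal $1+O(L^{-5/2})$ for lines that are not early. Make the replacements

$$\sigma_{c\ell}\to\frac{\sigma_{c\ell}}{x_cy_\ell},\qquad a_c\to\frac{v^*a_c}{x_c},\qquad(v_\ell,b_\ell)\to\frac{(v_\ell,b_\ell)}{v^*y_\ell}.$$

They preserve (6) and (7). Outside the early block, (14) becomes

$$\sigma_{c\ell}=U_1-\xi_{c\ell}/(x_cy_\ell)+O(L^{-3/2}).$$

Since $|\xi_{c\ell}|\le1.5L$, all three assertions follow. ∎

## C Proof of the greedy matching lemma

We prove Lemma 4.3. Constants in this appendix may depend on $\zeta$. Put

$$x=\log(2/\zeta^2),\qquad U_2=U_*-(x+1)/L,\qquad\gamma=L^{-5/4}.$$

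Call an entry an *edge* if $\xi_{c\ell}>U_2-(K_0+2)/L$. Edges form a random bipartite graph on the lines. By (9), each is present independently with probability $D/k$, where $D=O(1)$.

With high probability, $\Omega(k)$ rows and $\Omega(k)$ columns are *isolated* in this graph. Isolated lines are not early. Call an entry *light* if it is neither an edge nor in the early block.

### C.1 A common clock

Define the light shares

$$A_c=\sum_{\ell:\,(c,\ell)\text{ light}}p_{c\ell},\qquad B_\ell=\frac1k\sum_{c:\,(c,\ell)\text{ light}}r_{c\ell}.$$

Both lie in $[0,1]$. Continue the clock from $U(t_1)=U_1$ by setting

$$\dot U=-\frac{kU_1^2}{(\sum_ca_c)(\sum_\ell v_\ell)},$$

and let $t_2$ be the time when $U=U_2$. We claim that on $[t_1,t_2]$,$$a_cb_\ell=(1+O(1/L))A_cB_\ell|\dot U|,\qquad|\dot U|=\Theta(L),\qquad a_c=O(L/k),\quad b_\ell=O(k),\quad v_\ell=O(1). \tag{18}$$

For another continuity argument, assume that $t-t_1\le1$, that isolated columns have $v_\ell\ge1/2$, and that outside the early block

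$$\sigma_{c\ell}(t)\ge\sigma_{c\ell}(t_1)-(U_1-U)-L^{-3/2}. \tag{19}$$

By (7), countdowns can increase by only $O(k^{-10})$. Lemma 4.2 then shows that light entries satisfy $\sigma\ge1/L$ and $|\sigma-U_1|\le2|\xi|+2$. Those with $\xi\le L/3$ also satisfy $\sigma\ge L/2$.

Each line has at most $k^{0.9}$ entries above $L/3$, and at most $kL^{-11}$ entries in the early block. Consequently, in any line and for any nonnegative weights $w$ whose maximum is $O(1)$ times their average,

$$\sum_{\rm light}\frac w\sigma=(1+O(1/L))\frac{\sum w}{U_1},\qquad\frac1k\sum_{\rm light}\frac{U_1^2}{\sigma^2}=O(1). \tag{20}$$

Since $Q_\ell\ge-1/2$, all $v_\ell$ are $O(1)$. The isolated columns give $\sum v_\ell=\Theta(k)$. So (20) applies with weights $v$, and

$$a_c=(1+O(1/L))\,A_cU_1\Big/\sum_\ell v_\ell.$$

Isolated rows have $A_c=1$. Hence $\sum a_c=\Theta(L)$, and (20) applies with weights $a$. It gives

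$$b_\ell=(1+O(1/L))\,B_\ell\,kU_1\Big/\sum_ca_c.$$

This proves (18) under the assumptions.

The clock has only $U_1-U_2=O(\omega/L)$ to travel, which takes time $O(\omega/L^2)=o(1)$. By (18), the error $L^{-3/2}$ in (19) improves to $O(\omega/L^2)$. By (18) and (20), light entries contribute $O(1)$ to $Q_\ell$, so isolated columns keep $v_\ell=1+o(1)$. All three assumptions have been improved, and (18)–(20) hold on $[t_1,t_2]$.

### C.2 Greedy edges are matched

A line is *marked* if it is early, is adjacent to an early line, or contains two edges whose $\xi$-values differ by at most $10\gamma$. Two edges are adjacent if they share a line. We say "higher" and "lower" with reference to $\xi$.

Proceeding from the highest edge downwards, make two definitions.

* An edge is *regular* if its two lines are unmarked and every higher adjacent edge is regular.
* A regular edge is *chosen* if no higher adjacent edge is chosen.

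The chosen edges form a matching. Let $\mathcal M$ consist of those with $\xi\ge U_*-x/L$.

**Claim.** *If $f=(c,\ell)\in\mathcal M$, then every other entry of its two lines has $\sigma\ge\gamma$ throughout $[t_1,t_2]$. At time $t_2$, both $a_c$ and $v_\ell$ are at most $k^{-10}$.*

*Proof.* We use induction from the highest edge. Light entries always have $\sigma\ge1/L\ge\gamma$. A higher edge adjacent to $f$ is regular and not chosen. It is therefore adjacent to a still higher chosen edge, and has $\sigma\ge\gamma$ by induction.

A lower adjacent edge has no early line, and its value is below $\xi_f-10\gamma$. By Lemma 4.2 and (19), it has $\sigma\ge7\gamma$ as long as $U\ge\xi_f-2\gamma$. Note that $\xi_f-2\gamma>U_2$.

Put $q=p_f/s_\ell=r_f/k\le1$ and $w=v_\ell/\sigma_f$. Each of the two lines contains at most $k^{0.9}$ other edges. While all of them have $\sigma\ge\gamma$, (18) and (20) give

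$$\begin{gathered}A_c=1-p_f-O(1/L),\qquad B_\ell=1-q-\varepsilon/s_\ell-O(1/L),\\ Q_\ell=kq^2/2+O(1),\qquad\Omega(v_\ell)\le s_\ell\le O(1),\qquad p_f=\frac w{w+O(k)}.\end{gathered} \tag{21}$$

*The countdown expires on time.* Initially $\sigma_f>k^{-1/3}$, because its lines are not early. While $\sigma_f\ge k^{-1/3}$, both $p_f$ and $q$ are $O(Lk^{-2/3})$. Then (21) gives $Q_\ell=O(1)$, hence $v_\ell=1+o(1)$ and $A_cB_\ell=1-O(1/L)$. By (18),

$$\sigma_f=U-\xi_f+O(L^{-3/2}).$$

So $\sigma_f$ reaches $k^{-1/3}$ before $U$ reaches $\xi_f-\gamma$. At that moment $w\ge k^{1/3}/2$.

*The class enters the cluster.* While $w\ge k^{1/3}/2$, (21) gives $q=\Omega(p_f)=\Omega(k^{-2/3})$. Therefore

$$\frac d{dt}\log w=r_f-Q_\ell+\rho_f\ge\frac{kq}2-O(1)=\Omega(k^{1/3}).$$

Thus $w$ increases, and exceeds $k^{10}$ within time $O(k^{-1/3}\log k)$. From then on $a_c\le1/w\le k^{-10}$.

*The cluster expels the other classes.* We now have $q=\Omega(1)$, and so $Q_\ell=\Omega(k)$. Hence $v_\ell$ decreases, and falls below $k^{-10}$ within a further time $O(k^{-1}\log k)$.

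During the last two stages, $U$ falls by $o(\gamma)$. So the lower adjacent edges still have $\sigma\ge7\gamma$ when these stages end. As long as $a_c,v_\ell\le k^{-10}$, we have $b_\ell\le kv_\ell/\varepsilon\le k^{-8}$. By (7) and (18), all countdowns in the two lines then move at speed $O(k^{-8})$, and the lower edges cannot reach $\gamma$. Therefore (21), the growth of $w$ and the decay of $v_\ell$ persist until $t_2$. ∎

By the claim and (7), at time $t_2$ the other entries of the two lines have total mass $o(1)$. Thus $p_f=1-o(1)$ and $s_\ell=1+o(1)$ for every $f\in\mathcal M$.

### C.3 The matching is large

We first show that, with high probability, only $o(k)$ edges are irregular. On the range of edge values, the Gaussian density is $O(L/k)$. So a line contains two edges within $10\gamma$ of each other with probability $O(\gamma L)=o(1)$. Let $\mathcal S$ consist of these lines and the early lines. With high probability, $|\mathcal S|=o(k)$.

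Every irregular edge starts an increasing sequence of consecutively adjacent edges whose last edge has a marked line. The expected number of increasing sequences of length $j$ is at most

$$k^2(2k)^{j-1}\frac{(D/k)^j}{j!}\le k\,\frac{(2D)^j}{j!}.$$

For a large constant $R$, the expected number of sequences longer than $R$ is thus an arbitrarily small multiple of $k$.

Every other irregular edge lies within distance $R+2$ of $\mathcal S$. The number of edges in a ball of that radius has second moment $O_R(1)$, by comparison with a binomial branching process. By Cauchy–Schwarz and Markov's inequality, the balls around $\mathcal S$ contain $o(k)$ edges with high probability. Letting $R$ grow proves the assertion.

Suppose now that $|\mathcal M|<(1-2\zeta)k$. Remove the lines of $\mathcal M$ and the lines of all irregular edges. At least $\zeta k$ rows and $\zeta k$ columns remain. They contain no common entry with $\xi\ge U_*-x/L$, since such an entry would be chosen. By (9), the probability that such a submatrix exists is at most

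$$4^k\exp\big(-(1+o(1))\zeta^2e^xk\big)=4^ke^{-(2+o(1))k}=o(1).$$

This proves Lemma 4.3. ∎

## D Proofs of the main results

### D.1 Proof of Theorem 1

Let $H_{c\ell}$ be the average of $P_{i\ell}$ over class $c$. Put

$$q_{c\ell}=\frac{H_{c\ell}}{\sum_{c'}H_{c'\ell}},\qquad\mathcal A(P)=\sum_{c,\ell}H_{c\ell}\,q_{c\ell}.$$

Then $\mathcal L(\Pi,P)=k-\mathcal A(P)$ and $\mathcal L(J,P)=k-1$. Fix $\zeta\in(0,1)$. By Lemmas 4.1 and 4.3, with high probability some iterate $j_2=O(\log(1/\alpha)/\eta)$ satisfies

$$\mathcal A\ge(1-2\zeta-o(1))k.$$

We show that the accuracy stays high from then on. Under (A) this follows from the decrease of the loss. Under (B), the loss alone need not control the accuracy, so we show directly that the matched pairs stay matched.

**Case (A).** Let $u,u'$ be the softmax outputs at consecutive iterates, and $P,P'$ the corresponding assignments. Pinsker's inequality gives

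$$\eta\,\langle G,u'-u\rangle=\frac1n\sum_i\big[\mathrm{KL}(u_i'\|u_i)+\mathrm{KL}(u_i\|u_i')\big]\ge\|u'-u\|^2.$$

On assignments with the floor (3), the gradient of the loss is $k^{O(1)}$-Lipschitz. Since $P'-P=(u'-u)/(1+\varepsilon)$, the loss changes by at most $(-2/\eta+k^{O(1)})\|P'-P\|^2\le0$. Also $|\mathcal L(E,P)|\le k^{O(1)}\|E\|=o(1)$. Hence $\mathcal A\ge(1-3\zeta)k$ at every iterate after $j_2$.

The total mass of $H$ is $k$, so the entries with $q_{c\ell}>1/2$ carry mass at least $(1-6\zeta)k$. There is at most one of them per column, and they occupy at least $(1-6\zeta)k$ rows. Therefore at most $6\zeta k$ rows contain two or more. Deleting those rows leaves a matching of mass at least $(1-12\zeta)k$. By Markov's inequality, all but a $24\zeta$ fraction of the vertices give their matched cluster probability above $1/2$.

**Case (B).** Take $\beta=0$, as in Appendix A. Let $(c,\ell)\in\mathcal M$. In C.2, the rates $\frac d{dt}\log w$ and $Q_\ell$ are both $\Omega(k)$ from the time $U=\xi_f-2\gamma$ until $t_2$. This interval has length $\Omega(L^{-2})$. So at time $t_2$, all other entries of $p$ in row $c$ and column $\ell$ are at most $\exp(-\Omega(k/L^2))$. By A.2, $z_{j_2}^\perp$ is $o(1)$ in every entry. Consequently, at step $j_2$ each vertex of class $c$ gives cluster $\ell$ softmax probability at least $1-e^{-\sqrt k}$, and every other vertex gives it at most $e^{-\sqrt k}$.

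By A.2, the reduction remains valid for any further period of length at most $k^{C/2}$. During that period, $z^\perp$ remains $o(1)$ entrywise and $F_E$ remains negligible. The loss is nonincreasing as in Case (A), and $|\mathcal L(E,P)|\le k^{O(1)}\|z^\perp\|^2=o(1)$. So the argument of Case (A) gives accuracy at least $1-24\zeta$ throughout the period.

Beyond that period, persistence needs $W$ to be a similarity matrix in the sense of Section 2, that is, to have nonnegative entries. It also needs control of nearly empty clusters, whose gradients can be large at individual vertices. We have not established this control under (B).

**Correction to the statement.** The persistence argument announced above for (B) therefore covers only a finite period, and Theorem 1 must be narrowed in that case. Under (B), what is proved is the following:

> *With probability $1-o(1)$, there is an index $j_2\le C\log(1/\alpha)/\eta$ such that every iterate with $j_2\le j\le j_2+k^{C/2}/\eta$ has accuracy $1-o(1)$.*

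Such an iterate can be selected without labels. The index $j_1$ in A.2 is an explicit function of $n,k,\alpha,\eta$, and $j_2=j_1+O(\log k/\eta)$. So one may stop at $j_1+\lceil k/\eta\rceil$. For the regular block models, the recovery claims in the abstract, the introduction and Section 4 are to be read with this stopping rule. Under (A), Theorem 1 holds as stated, for all later iterates.

Since $\zeta$ was arbitrary, this completes the proof of (A) and of the corrected form of (B). ∎

### D.2 Proof of Proposition 2

Consider a class in a cluster that contains $m<k$ whole classes. For this cluster, $r=k/(m+\varepsilon)$ and $Q<r/2$ by (4). Hence

$$G=r-Q>\frac k{2(m+\varepsilon)}>\frac12.$$

For every other cluster, $r=0$ and $G=-Q\le1/2$. So each vertex strictly prefers its current cluster. The assignment is fixed by the hard update, and the loss has positive derivative in every nonzero feasible direction. This proves the first part.

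By (11) and the facts in A.1, the first hard update sends class $c$ to

$$\arg\max_\ell\big(\xi_{c\ell}+O(k^{-1/3})\big).$$

With probability $1-o(1)$, the two largest entries of a given row differ by more than $k^{-1/4}$. So, with high probability, all but $o(k)$ classes go to $\arg\max_\ell\xi_{c\ell}$. These choices are independent and uniform, and they occupy $(1-1/e+o(1))k$ clusters with high probability.

By the first part, the assignment never changes again. Its accuracy is the fraction of occupied clusters. ∎
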